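# A Short Proof of the Delyon–Juditsky Theorem on Minimax Wavelet Estimators

Claude

*Autonomous unpublished manuscript*

Delyon and Juditsky showed that wavelet shrinkage with thresholds proportional to $\sqrt{(j-j_0)_+/N}$ attains the minimax rates over a Besov ball for a whole scale of error measures at once. We give a short, self-contained proof of their risk bound. A single moment computation, which does not involve the error measure, places a power of the noise that survives thresholding in a Besov ball of random radius. All the rates, including the one for the uniform norm, then follow from one deterministic inequality. The argument allows a smaller threshold constant and any Besov error measure. It also identifies a few necessary corrections to the printed statement.

## 1. INTRODUCTION

Let a function $f$ on $[0,1]^d$ be expanded in an orthonormal wavelet basis,

$$f=\alpha\phi+\sum_{j\ge0}\sum_k\beta_{jk}\psi_{jk}.\tag{1}$$

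In regression and in density estimation, a sample of size $N$ yields empirical coefficients $\hat\beta_{jk}$ with errors of order $N^{-1/2}$. A wavelet estimator thresholds $\hat\beta_{jk}$ at a height $\lambda_j$ and inserts the result into (1). One asks for its largest risk when $f$ ranges over a ball of the Besov space $B^s_{pq}$ and the error is measured by $\sigma$ derivatives in $L_\pi$.

Donoho, Johnstone, Kerkyacharian, and Picard [6, 7] obtained the optimal rates up to logarithmic factors. Delyon and Juditsky [3, Theorem 1] removed the superfluous logarithm by starting the thresholds from zero at a level $j_0$ determined by $s$. Their proof takes five lemmas. It estimates the noise separately in four ranges of $\pi$, with the help of an auxiliary level and a second family of thresholds. For the critical and sparse rates it imports a further estimate from [7].

We know of no other proof that covers the whole theorem. Cai [1] and Chesneau and Lecué [2] state versions for quadratic loss and refer to [3] for the argument. DeVore, Nowak, Parhi, Petrova, and Siegel [4] analyze a related piecewise polynomial estimator, for independent noise and $\sigma=0$, in the zone where the rate has no logarithm. Johnstone and Paul [9] and Lacour, Massart, and Rivoirard [10] study penalized estimators, for quadratic and weighted $\ell_\pi$ losses respectively.

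The closest precedent for our method is the reduction to optimal recovery in [5, 6, 8]. There the threshold is so high that, with large probability, no noise variable exceeds it, and on that event the problem is deterministic. This event is of no use for the thresholds of [3]. With independent Gaussian noise, a fixed proportion of the noise variables on level $j_0+1$ exceed the threshold.

We recover a deterministic problem by treating these variables as additional signal. Raised to a suitable fixed power, they obey the same interpolation inequality as the true coefficients, and they still lie in a ball of $B^s_{pq}$ whose radius is square integrable. The noise is therefore estimated only once, and no distinction between small, large, and infinite $\pi$ arises. The other ingredients are standard [3, 7, 8]: the inequality $\min(x,\lambda)\le\lambda^{1-t}x^t$, and geometric summation around the worst level.

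Section 2 states the theorem and compares it with the version printed in [3]. Section 3 recalls how it is applied. The proofs are in Section 4, and they use no outside result beyond the inequalities of Hölder and Minkowski.

## 2. STATISTICS OF BESOV SPACES

### 2.1. *Wavelets and Besov Spaces*

We work with sequences $(\alpha,\beta)$, where $\alpha$ is a real number and $\beta_{j\cdot}$ has $n_j$ coordinates, $2^{jd}\le n_j\le2^{(j+1)d}$. This allows either one or $2^d-1$ wavelets per location. For $0<p,q\le\infty$ the Besov (quasi-)norm is

$$J_{spq}(\alpha,\beta)=|\alpha|+\Big\|\big(2^{j(s+d/2-d/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_q .$$

We shall use the elementary comparison

$$\|x\|_v\le n^{(1/v-1/w)_+}\|x\|_w,\qquad x\in\mathbb R^n,\quad 0<v,w\le\infty.\tag{2}$$

### 2.2. *Main Result*

We observe $\hat\alpha=\alpha+\zeta$ and $\hat\beta_{jk}=\beta_{jk}+\xi_{jk}$ for $0\le j\le j_1$. The estimate is $\tilde\beta_{jk}=\delta(\hat\beta_{jk},\lambda_j)$ for $j\le j_1$, and $\tilde\beta_{jk}=0$ for $j>j_1$. Fix $L,\sigma_\xi>0$ and write

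$$\eta=\sigma_\xi/\sqrt N,\qquad h=s+d/2 .$$

*Assumption* 1. The sequence $(\alpha,\beta)$ belongs to $\mathscr F=\{J_{spq}\le L\}$, where $0<p<\infty$, $0<q\le\infty$, and $s\ge d/p$.

*Assumption* 2. The thresholds are $\lambda_j=\eta\sqrt{K_1(j-j_0)_+}$, and

$$L/\eta\le2^{j_0h}<2^hL/\eta,\qquad N/\ln N\le2^{dj_1}<2^dN/\ln N.\tag{3}$$

*Assumption* 3. We have $E\zeta^2\le\sigma_\zeta^2/N$. For $j\le j_1$, $2\le r<\infty$, and $\max(\eta,\lambda_j)\le\lambda\le\lambda_{j_1}$,

$$E|\xi_{jk}|^r1_{|\xi_{jk}|>\lambda/2}\le K(r)\lambda^r\exp\big(-\lambda^2/(K'\eta^2)\big).$$

*Assumption* 4. For all real $\beta,\xi$ and all $\lambda\ge0$,

$$|\delta(\beta+\xi,\lambda)-\beta|\le C_0\big(\min(|\beta|,\lambda)+|\xi|1_{|\xi|>\lambda/2}\big).$$

The noise variables need not be independent or centered, and their law may depend on $(\alpha,\beta)$. The risk is

$$R_{\sigma\pi u}=\sup_{\mathscr F}EJ^2_{\sigma\pi u}(\hat\alpha-\alpha,\tilde\beta-\beta).$$

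Put $\varepsilon=p(2s+d)-\pi(2\sigma+d)$, with $\varepsilon=-\infty$ for $\pi=\infty$, and

$$\gamma=\frac{2\sigma+d}{2s+d},\qquad\rho=\frac{2\sigma+d-2d/\pi}{2s+d-2d/p},\qquad\kappa=\Big(\frac1u-\frac p{q\pi}\Big)_+ .$$

Finally, let $\Delta_N=0$ if $s>d/p$, and $\Delta_N=L^2(\ln N/N)^{1-\rho}$ if $s=d/p$.

**THEOREM 1.** *Let Assumptions* 1–4 *hold, with*

$$K_1>K'\max(p,2)(2s+d)\ln2.\tag{4}$$

*Let $p\le\pi\le\infty$, $0\le\sigma<s-d/p+d/\pi$, and $0<u\le\infty$. Then for all sufficiently large $N$,*

$$R_{\sigma\pi u}\le C\cdot\begin{cases}L^{2\gamma}\big(\sigma_\xi^2/N\big)^{1-\gamma}&\text{if }\varepsilon>0,\\[4pt] L^{2\gamma}\big(\sigma_\xi^2\ln N/N\big)^{1-\gamma}(\ln N)^{2\kappa}+\Delta_N&\text{if }\varepsilon=0,\\[4pt] L^{2\rho}\big(\sigma_\xi^2\ln N/N\big)^{1-\rho}+\Delta_N&\text{if }\varepsilon<0.\end{cases}\tag{5}$$

*The constant $C$ does not depend on $N,L,\sigma_\xi,\sigma_\zeta$, and it depends on $q$ only when $\varepsilon=0$. For fixed $u$ and $\sigma<s-d/p$, it stays bounded as $\pi\to\infty$.*

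Theorem 1 of [3] concerns $u=\min(2,\pi)$ for $\pi<\infty$, and $u=1$ for $\pi=\infty$. Its exponents are recovered from

$$1-\gamma=\frac{2(s-\sigma)}{2s+d},\qquad1-\rho=\frac{2(s-d/p+d/\pi-\sigma)}{2s-2d/p+d}.$$

Its hypothesis $K_1>8K'p(2s+d)(s+d)\ln2/d$ forces $p<\infty$. It also implies (4), because $p(s+d)/d\ge1+p$. The other differences are as follows.

- The lower bound on $j_1$ in (3) and the restriction to large $N$ are left out of the statement in [3], but both are used in its proof. They are needed to control the unobserved levels and the error $\zeta$.

- For $\varepsilon=0$ the extra power of $\ln N$ printed in [3] is $2(1-2p/(q\pi))_+$. If $\pi\ge2$, our exponent $2\kappa$ is half of this, in agreement with the critical exponents in [7, 8]. Ours is the larger one only when $q>p$ and $\pi<1+p/q$, and there the printed bound is false by Proposition 1(i) below. For example, $d=p=1$, $s=5/2$, $\sigma=\pi=3/2$, $q=4/3$ gives the printed exponent $0$, whereas $2\kappa=1/3$.

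- The term $\Delta_N$ does not appear in [3]. It never changes the order in $N$. Its only effect is that, at the endpoint $s=d/p$, the constant may depend on $L/\sigma_\xi$. Proposition 1(ii) shows that it cannot be dropped.

- The notation of [3] does not display the dependence of the constant on $\pi$. By Proposition 1(iii), some dependence is unavoidable near $\varepsilon=0$. The boundedness as $\pi\to\infty$, which [3] emphasizes, is retained.

Thus (5) gives the bounds of [3] wherever they are valid. The next statement serves only to justify these comments.

**PROPOSITION 1.** *In the setting of Theorem* 1, *let $\zeta=\xi_{jk}=0$ and $\delta(x,\lambda)=x1_{|x|\ge\lambda}$. Then Assumptions* 3 *and* 4 *hold. Moreover, for some $c>0$ and all large $N$:*

(i) *if $\varepsilon=0$, then $R_{\sigma\pi u}\ge cL^{2\gamma}(\sigma_\xi^2\ln N/N)^{1-\gamma}(\ln N)^{2\kappa}$;*

(ii) *$R_{\sigma\pi u}\ge c\Delta_N$, with $c$ independent of $L$ and $\sigma_\xi$.*

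*In addition,*

(iii) *the best constant in the first line of* (5) *tends to infinity as $\pi$ increases to the value at which $\varepsilon=0$.*

## 3. APPLICATIONS

Let $\hat f_N$ be the function (1) with coefficients $(\hat\alpha,\tilde\beta)$, in a periodized wavelet basis of regularity greater than $s$. The wavelet characterization of Besov spaces and the classical embeddings [11, 12] give

$$\|\hat f_N-f\|_{W^\sigma_\pi}\le CJ_{\sigma,\pi,\min(2,\pi)}(\hat\alpha-\alpha,\tilde\beta-\beta),\qquad1<\pi<\infty,$$

$$\|\hat f_N-f\|_{C^\sigma}\le CJ_{\sigma\infty1}(\hat\alpha-\alpha,\tilde\beta-\beta).$$

Hence (5) bounds the Sobolev and Hölder risks in any model that satisfies Assumption 3.

Suppose, for instance, that $E\exp(\xi_{jk}^2/(A\eta^2))\le2$ for some $A>0$, as is the case for Gaussian noise of variance at most $\eta^2$ with arbitrary correlations. Then $P(|\xi_{jk}|>\lambda/2)\le2\exp(-\lambda^2/(4A\eta^2))$, and the Cauchy–Schwarz inequality gives the required bound on $\xi_{jk}$ with $K'=8A$. For density estimation and regression, the verification of Assumption 3 is the subject of [3, Lemmas 8–10]. That step is separate from the main theorem, and we do not revisit it.

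## 4. PROOFS OF THEOREMS

Fix $(\alpha,\beta)\in\mathscr F$. Take $N\ge3$ so large that $j_0\ge0$ and $\lambda_{j_1}\ge\eta$, which is possible because $j_1-j_0\to\infty$. Set

$$a=s+\frac d2-\frac dp,\qquad g=h-\frac d4,\qquad\tau=\frac d{2s+d},\qquad\mu_j=\max(\eta,\lambda_j).$$

Since $a\rho=\sigma+d/2-d/\pi$, the loss is

$$J_{\sigma\pi u}(\hat\alpha-\alpha,\tilde\beta-\beta)=|\zeta|+\|y\|_u,\qquad y_j=2^{ja\rho}\|\tilde\beta_{j\cdot}-\beta_{j\cdot}\|_\pi .$$

### 4.1. *The Noise as a Besov Sequence*

For $j\le j_1$ define

$$\nu_{jk}=\mu_j\big(1+|\xi_{jk}|/\mu_j\big)^{1/\tau}\,1_{|\xi_{jk}|>\lambda_j/2}.$$

The following lemma is the only probabilistic step. It does not involve $\sigma$, $\pi$, or $u$.

**LEMMA 1.** *There is a random variable $W\ge1$ with $EW^2\le C$ such that*

$$2^{ja}\|\nu_{j\cdot}\|_p\le WL\,2^{-g|j-j_0|},\qquad0\le j\le j_1 .$$

*Proof.* Put $m=\max(p,2)$, $r=m/\tau$, and $l=j-j_0$. We first check that

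$$E\nu_{jk}^m=\mu_j^m\,E\big(1+|\xi_{jk}|/\mu_j\big)^r1_{|\xi_{jk}|>\lambda_j/2}\le C\mu_j^me^{-K_1l_+/K'}.$$

On the event $|\xi_{jk}|>\mu_j/2$ we have $1+|\xi_{jk}|/\mu_j\le3|\xi_{jk}|/\mu_j$, and Assumption 3 applies with $\lambda=\mu_j$. The remaining event $\lambda_j/2<|\xi_{jk}|\le\mu_j/2$ contributes at most $(3/2)^r\mu_j^m$. It is empty unless $K_1l_+<1$, in which case the exponential is at least $e^{-1/K'}$.

Now $\mu_j\le\eta\sqrt{1+K_1l_+}$, and (4) says that $K_1/(mK')>2h\ln2$. Hence $(E\nu_{jk}^m)^{1/m}\le C\eta2^{-2hl_+}$. Using $m\ge2$, then (2) and (3), we get

$$2^{ja}\big(E\|\nu_{j\cdot}\|_p^2\big)^{1/2}\le2^{ja}n_j^{1/p-1/m}\big(E\|\nu_{j\cdot}\|_m^m\big)^{1/m}\le C\eta\,2^{jh-2hl_+}\le CL\,2^{-h|l|}.$$

Take

$$W=1+L^{-1}\sum_{j\le j_1}2^{g|j-j_0|}\,2^{ja}\|\nu_{j\cdot}\|_p .$$

Minkowski's inequality gives $(EW^2)^{1/2}\le1+C\sum_{l\in\mathbb Z}2^{-d|l|/4}$. ∎

### 4.2. *The Error on One Level*

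Signal and noise are both controlled by the nonrandom sequence

$$c_j=\max\big(L^{-1}2^{ja}\|\beta_{j\cdot}\|_p\,1_{j>j_0},\ 2^{-g|j-j_0|}\big).$$

By Assumption 1, $c_j\le1$ and $\|(c_j)\|_q\le C$.

**LEMMA 2.** *For $j\le j_1$ and $\max(\tau,p/\pi)\le t\le1$,*

$$y_j\le2^{1+1/p}C_0\,W\,\mu_j^{1-t}(Lc_j)^t\,2^{ja(\rho-t)}.\tag{6}$$

*Proof.* Let $\theta_{jk}=\max(|\beta_{jk}|1_{j>j_0},\nu_{jk})$. Each of the two terms in Assumption 4 is at most $\mu_j^{1-t}\theta_{jk}^t$. Indeed, since $\lambda_j=0$ for $j\le j_0$, and since $t\ge\tau$,

$$\min(|\beta_{jk}|,\lambda_j)\le\mu_j^{1-t}|\beta_{jk}|^t1_{j>j_0},\qquad|\xi_{jk}|1_{|\xi_{jk}|>\lambda_j/2}\le\mu_j^{1-t}\nu_{jk}^t .$$

As $\pi\ge p/t$, it follows that

$$\|\tilde\beta_{j\cdot}-\beta_{j\cdot}\|_\pi\le\|\tilde\beta_{j\cdot}-\beta_{j\cdot}\|_{p/t}\le2C_0\,\mu_j^{1-t}\|\theta_{j\cdot}\|_p^t .$$

Finally, $\|\theta_{j\cdot}\|_p\le2^{1/p}WLc_j2^{-ja}$ by Lemma 1, and $W^t\le W$. ∎

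### 4.3. *Proof of Theorem* 1

The condition on $\sigma$ means that $\gamma\ge\tau$ and $\rho<1$. The identities

$$h=a+\frac dp,\qquad h\gamma=a\rho+\frac dp\cdot\frac p\pi\tag{7}$$

show that $\gamma$ is an average of $\rho$ and $p/\pi$ with positive weights. Also, $\varepsilon$ has the sign of $p/\pi-\gamma$.

Put $\bar\eta=\eta\sqrt{\ln N}$, so that $\mu_j\le C\bar\eta$ for $j\le j_1$. We bound $Y=\|(y_j)_{j\le j_1}\|_u$ by choosing $t$ in (6).

*Case $\varepsilon>0$, that is, $\rho<\gamma<p/\pi$.* Take $t=p/\pi$. By (7), $a(\rho-t)=h(\gamma-t)$. With $l=j-j_0$, (6) and (3) give

$$y_j\le CWL^\gamma\eta^{1-\gamma}\cdot\sqrt{1+l_+}\;c_j^t\,2^{lh(\gamma-t)}.$$

For $l>0$, the factor after the dot is at most $\sqrt{1+l}\,2^{-lh(t-\gamma)}$. For $l\le0$ we have $c_j=2^{gl}$, so this factor equals $2^{l(h\gamma-td/4)}$. That is at most $2^{ld/4}$, since $h\gamma\ge d/2$. Summing over $l$,

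$$Y\le CWL^\gamma\eta^{1-\gamma}.$$

*Case $\varepsilon=0$, that is, $\rho=\gamma=p/\pi$.* Take $t=\gamma$. Then $y_j\le CWL^\gamma\bar\eta^{1-\gamma}c_j^\gamma$, and (2) with $v=u$, $w=q/\gamma$ gives

$$Y\le CWL^\gamma\bar\eta^{1-\gamma}(j_1+1)^\kappa\|(c_j)\|_q^\gamma\le CWL^\gamma\bar\eta^{1-\gamma}(\ln N)^\kappa .$$

*Case $\varepsilon<0$, that is, $p/\pi<\gamma<\rho$.* This includes $\pi=\infty$. Use both $t=\gamma$ and $t=1$. With $x_j=2^{ja}\bar\eta/L$, we obtain

$$y_j\le CWL^\rho\bar\eta^{1-\rho}\min\big(x_j^{\rho-\gamma},\,x_j^{\rho-1}\big).$$

The $x_j$ form a geometric progression with ratio $2^a>1$. The minimum is therefore at most $1$ and decays geometrically on both sides of $x_j=1$. Hence

$$Y\le CWL^\rho\bar\eta^{1-\rho}.$$

In each case, squaring and using $EW^2\le C$ gives the main term of (5).

It remains to add $\zeta$ and the unobserved levels. The term $E\zeta^2\le\sigma_\zeta^2/N$ is of smaller order than the main term. For $j>j_1$ we have $y_j\le2^{ja\rho}\|\beta_{j\cdot}\|_p\le L2^{-ja(1-\rho)}$, so by (3)

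$$\|(y_j)_{j>j_1}\|_u^2\le CL^2(\ln N/N)^{(2a/d)(1-\rho)},\qquad\text{where }2a/d\ge1 .$$

This is of smaller order than the main term if $\varepsilon>0$, because then $1-\rho>1-\gamma$. The same holds if $s>d/p$, because then $2a>d$. Otherwise the right side equals $C\Delta_N$. This proves (5).

The index $q$ entered the constants only in the case $\varepsilon=0$. For $\varepsilon<0$, they depend on $\pi$ only through positive lower bounds for $\rho-\gamma$ and $1-\rho$. If $\sigma<s-d/p$, both quantities have positive limits as $\pi\to\infty$, which proves the last assertion. ∎

### 4.4. *Proof of Proposition* 1

Assumption 3 is trivial. Assumption 4 holds with $C_0=3$. Indeed, if $|\beta+\xi|\ge\lambda$, the error is $|\xi|$, and $|\xi|\le\lambda/2$ then implies $|\xi|\le\min(|\beta|,\lambda)$. Otherwise the error is $|\beta|<\lambda+|\xi|$, which is at most $3\lambda/2$ if $|\xi|\le\lambda/2$, and at most $3|\xi|$ if not.

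For (ii), take a single nonzero coefficient, equal to $L2^{-(j_1+1)a}$, on level $j_1+1$. The loss is $L2^{-(j_1+1)a(1-\rho)}$. Since $a=d/2$ when $s=d/p$, the claim follows from (3).

For (i) and (iii), let $t=p/\pi$, $j_0<j\le j_1$, $B>0$, and $M_j=(2B2^{-ja}/\lambda_j)^p$. Suppose that $1\le M_j\le2^{jd}$. Give $\lfloor M_j\rfloor$ coefficients on level $j$ the value $\lambda_j/2$, and set the others on that level to zero. Then $2^{ja}\|\beta_{j\cdot}\|_p\le B$ and $\tilde\beta_{j\cdot}=0$. By (7),

$$y_j\ge2^{-1-1/p}\lambda_j^{1-t}B^t\,2^{jh(\gamma-t)}.\tag{8}$$

For (i), fix $1/(2h)<b_1<b_2<1/(2a)$. Let $I$ be a nonempty set of integers in $[b_1\log_2N,\,b_2\log_2N]$, and let $B=L|I|^{-1/q}$. For large $N$, each $j\in I$ satisfies $j_0<j\le j_1$ and $\lambda_j\ge c\bar\eta$. Up to logarithmic factors, $M_j^{1/p}$ is of order $N^{1/2}2^{-ja}$, so that $1\le M_j\le2^{jd}$. Filling the levels of $I$ as above gives an element of $\mathscr F$. Since $t=\gamma$, (8) yields

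$$\|y\|_u\ge cL^\gamma\bar\eta^{1-\gamma}|I|^{1/u-\gamma/q}.$$

Take $I$ as large as possible if $\kappa>0$, and a single level otherwise.

For (iii), take $B=L$ and the single level $j=j_0+l$, where $l=\lceil1/(t-\gamma)\rceil$. By (3), $M_j2^{-jd}\le(2/\sqrt{K_1l})^p\le1$ once $t-\gamma$ is small, and $M_j\to\infty$ with $N$. Now (8) gives

$$y_j\ge c\,l^{(1-t)/2}L^\gamma\eta^{1-\gamma},$$

with $c$ independent of $\pi$. The factor $l^{(1-t)/2}$ tends to infinity as $t\downarrow\gamma<1$. ∎
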